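# The Client Complexity of Learning Invariant Relationships: Tight Bounds under Privacy and Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant relationships are a standard route to out-of-distribution generalization in federated learning. We determine how many clients are needed to learn them when each client holds few samples. Clients are drawn i.i.d., hold $n$ samples each, and are contacted once. Given $N$ candidate models, at least one of them invariant, the server must return a model whose average prediction disagreement on non-participating clients is at most $\varepsilon$ and whose squared risk is within $\varepsilon$ of the best invariant candidate. This is impossible for $n=1$. For binary labels, small $\varepsilon$ and every $n\ge2$, the worst-case number of clients is

$$\Theta\left(\Big(\frac1{\varepsilon^{2}}+\frac1{\varepsilon^{5}n^{2}}+\frac1{\varepsilon^{6}n^{3}}\Big)\log N\right).$$

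Under $\alpha$-local privacy with $\alpha\le1$, the factor $\log N$ becomes $N/\alpha^2$. With $b$-bit messages it becomes $\lceil N/b\rceil$. Both are tight up to powers of $\log N$. The upper bounds are attained by FedGAV, which measures invariance through one-bit votes on the agreement of classifier gradients. The lower bounds allow the server to return any randomized predictor. The results extend to any fixed number of classes.

## 1. Introduction

A federated model is trained on a sample of **clients** and then deployed on clients that never took part. A common defense against the resulting distribution shift is to rely on **invariant relationships**, for which one classifier is optimal on all clients (Peters et al., 2016; Arjovsky et al., 2019). Guo et al. (2023) asked whether these can be learned while respecting privacy and limited communication. Their method, FedIIR, measures non-invariance by *prediction disagreement* and uses the alignment of classifier gradients as a surrogate. The surrogate is justified by a Taylor approximation, and the convergence analysis fixes the representation. Their theory therefore does not say whether an invariant model is learned, or at what cost.

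**Question** *How many clients, with how many samples each, are needed to learn an invariant relationship? How much do **privacy** and **limited communication** add?*

**An Explicit Perspective** A direct approach estimates each client's optimal classifier and compares the results. This needs clients large enough for their own classifiers to be estimated. A device with a handful of samples does not qualify.

**An Implicit Perspective** No individual classifier has to be estimated. If a model is invariant, the classifier gradients on two disjoint parts of a client's data are uncorrelated. Otherwise they tend to agree. We turn this agreement into a single sign that is exactly fair under invariance. Its bias otherwise is large enough to match methods that see all the raw data.

Our method is ***Fed****erated* ***G****radient* ***A****greement* ***V****oting* (FedGAV). For i.i.d. clients, a fixed number of classes, and a finite class containing an invariant model, our contributions are as follows.

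1. We give a non-asymptotic link between gradient agreement and prediction disagreement. It needs only two samples per client and no assumption on how clients differ.
2. We determine the optimal number of clients up to constants, for every local sample size. For binary labels the rate changes at $n\asymp\varepsilon^{-1}$ and $n\asymp\varepsilon^{-3/2}$.
3. For protocols that contact each client once, we determine the cost of local privacy and of limited communication up to powers of $\log N$. Neither changes the dependence on $\varepsilon$ and $n$, but local privacy or short messages raise the dependence on $N$ exponentially.

## 2. Preliminaries

In this section, we fix the model and state the learning problem.

**Notation** There are $k\ge2$ classes. Labels $Y$ are one-hot vectors, and $\Delta\subset\mathbb R^k$ is the probability simplex. A predictor is a possibly randomized map $f:\mathcal X\to\Delta$. Clients $c$ are drawn from a population $\mathcal Q$, and client $c$ has distribution $\mathbb P_c$ and expectation $\mathbb E_c$. The global risk is

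$$\mathcal R(f)=\mathbb E_{c\sim\mathcal Q}\,\mathbb E_c\,\tfrac12\|Y-f(X)\|_2^2 .$$

This loss lies in $[0,1]$ and is $1$-Lipschitz in $\|\cdot\|_1$. The constant $C$ and those hidden in $O,\Omega,\lesssim,\asymp$ depend only on $k$. Throughout, $\varepsilon$ is below a small constant depending on $k$, $N\ge2$, and $0<\alpha\le1$.

**Federated Learning** The server meets $m$ i.i.d. clients, each holding $n$ i.i.d. samples from its own distribution. Each client sends one message, which may depend on public randomness and on all earlier messages. A protocol is

- *unrestricted* if the messages are arbitrary, including raw data;
- *centrally $\alpha$-private* if its final output is $\alpha$-differentially private under replacement of one client's entire dataset;
- *locally $\alpha$-private* if every message is $\alpha$-differentially private in this sense;
- *$b$-bit* if every message has $b\ge1$ bits.

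**Out-of-distribution Generalization** On top of $f$, the optimal classifier for client $c$ is $w_c^*(z)=\mathbb E_c[Y\mid f(X)=z]$. Guo et al. compare these classifiers through a supremum over clients and features. A finite sample cannot see arbitrarily rare clients, so we use an average.

**Definition 1** (Average Prediction Disagreement). Let

$$e_c(f)=\mathbb E_c\big\|w_c^*(f(X))-f(X)\big\|_1,\qquad \mathcal I(f)=\mathbb E_{c\sim\mathcal Q}\,e_c(f).$$

We call $f$ *invariant* if $\mathcal I(f)=0$.

Thus $\mathcal I(f)$ is the expected calibration error on a fresh, non-participating client. The link between invariance and calibration is due to Wald et al. (2021). If $\mathbb E_c[Y\mid\Phi(X)]=w(\Phi(X))$ for all $c$, then $w\circ\Phi$ is invariant.

**Assumption A.** The given class $\mathcal F$ consists of at most $N$ deterministic predictors, at least one of which is invariant.

Let $\mathcal R^*$ be the least risk of an invariant member of $\mathcal F$. The goal is a predictor $\hat f$, not necessarily in $\mathcal F$, such that

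$$\mathcal I(\hat f)\le\varepsilon\quad\text{and}\quad\mathcal R(\hat f)\le\mathcal R^*+\varepsilon.\tag{INV}$$

The rates are expressed through

$$K=\varepsilon^{1-k},\qquad \mu_0=\varepsilon^2\min\Big\{\frac n{\sqrt K},\frac{n^{3/2}}K\Big\},\qquad \mu=\min\{\varepsilon,\mu_0\}.$$

Equivalently,

$$\frac1{\mu^2}\asymp\frac1{\varepsilon^2}+\frac1{\varepsilon^{k+3}n^2}+\frac1{\varepsilon^{2k+2}n^3}.$$

We have $\mu_0\le\varepsilon$ exactly when $n\le n_*:=\max\{\sqrt K/\varepsilon,\,(K/\varepsilon)^{2/3}\}$.

## 3. The Proposed FedGAV Method

In this section, we first compress a client's classifier gradients into one sign. We then state the server's objective and explain how it is estimated under each constraint.

### 3.1. Implicit Invariant Relationships

Grid the first $k-1$ coordinates with side $\varepsilon/(4k)$. This partitions $\Delta$ into cells $\Delta_1,\dots,\Delta_J$ of $\ell_1$-diameter at most $\varepsilon/2$, with $J\lesssim K$. Let $\bar f(x)$ be a fixed point of the cell containing $f(x)$.

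On top of $f$, place the classifier that adds a vector $\omega_j$ to predictions in $\Delta_j$. At $\omega=0$, the negative gradient of client $c$'s risk has entries

$$G_j^{c,l}=\mathbb E_c\big[(Y_l-f_l(X))\,\mathbb 1\{f(X)\in\Delta_j\}\big],\qquad j\in[J],\ l\in[k].$$

They vanish for almost every client when $f$ is invariant. Conversely, the triangle inequality gives

$$e_c(\bar f)\le\sum_{l}\|G^{c,l}\|_1+\varepsilon/2.\tag{1}$$

For signs $s_1,\dots,s_D$, let $\mathrm{Maj}(s_1,\dots,s_D)$ be a random sign whose conditional mean is $\sum_i s_i/(4\sqrt D)$, clipped to $[-1,1]$. For $D=0$ it is a fair sign. Every call uses fresh randomness.

> **Algorithm 1** The vote $T(f)$ of one client
>
> 1. Keep at most $\lceil n_*\rceil$ samples and let $n$ be the number kept. Set $g=\lceil n/K\rceil$. Draw $l\in[k]$ uniformly.
> 2. For each sample $\tau$, draw a sign $\xi_\tau$ with mean $Y_{\tau,l}-f_l(X_\tau)$.
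> 3. For each cell containing $n_j\ge2$ of the predictions $f(X_\tau)$, set $g_j=\min\{g,\lfloor n_j/2\rfloor\}$. In index order, form $\lfloor n_j/(2g_j)\rfloor$ disjoint blocks of $2g_j$ of these samples.
> 4. Each block votes $\mathrm{Maj}(\text{first }g_j\text{ signs})\cdot\mathrm{Maj}(\text{last }g_j\text{ signs})$.
> 5. Return $T(f)=\mathrm{Maj}(\text{all block votes})$.

The following theorem relates the vote to prediction disagreement and is proved in Appendix B.

**Theorem 2.** *There is $\kappa=\kappa(k)>0$ such that, for every $n\ge2$, every population and every deterministic predictor $f$, the vote of a random client satisfies*

$$\mathcal I(f)=0\ \Longrightarrow\ \mathbb E\,T(f)=0,\qquad\quad \mathcal I(\bar f)>\varepsilon\ \Longrightarrow\ \mathbb E\,T(f)\ge\kappa\mu .$$

### 3.2. Optimization Objective

Given estimates $\hat R(f)$ of $\mathcal R(f)$ and $\hat T(f)$ of $\mathbb E\,T(f)$, the server solves

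$$\min_{f\in\mathcal F}\ \hat R(f)+\frac4{\kappa\mu}\Big(\hat T(f)-\frac{\kappa\mu}4\Big)_+\tag{FedGAV}$$

and returns the rounding $\bar f$ of the minimizer.

**Discussion of related work** Like FedIIR, this objective adds a penalty on classifier gradients to the risk. When the classifier is optimal for the global risk, aligning local and global gradients means making every $G^{c,l}$ vanish, which is what $T$ tests. Multiplying gradients from two independent batches comes from Arjovsky et al. (2019), and Parascandolo et al. (2021) use sign agreement between gradients. Our two levels of voting make the statistic bounded and exactly centered while keeping a signal of the optimal order. Appendix A discusses further work.

### 3.3. Optimization in Limited Communication

For each $f$, a client can compute two bits: $T(f)$, and a Bernoulli variable whose mean is the loss of $f$ on its first sample. The server needs the means of these at most $2N$ bits.

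- With no restriction, every client sends all the bits.
- With $b$-bit messages, the bits are divided into $\lceil2N/b\rceil$ groups, each assigned to an equal share of the clients.
- Under local privacy, each client sends one assigned bit through randomized response, and the server removes the bias.
- Under central privacy, the server receives all the bits and selects from (FedGAV) with the exponential mechanism.

Each version takes one round.

## 4. Theoretical Analysis

In this section, we give the guarantees of FedGAV and then the matching lower bounds.

### 4.1. Generalization Analysis

The results of this subsection are proved in Appendix C.

**Theorem 3.** *Let Assumption A hold, $n\ge2$ and $\delta\in(0,1)$. FedGAV solves (INV) with probability at least $1-\delta$ using $O\big(F\mu^{-2}\log(N/\delta)\big)$ clients, where*

- *$F=1$ with no restriction;*
- *$F=1/\alpha$ under central $\alpha$-privacy;*
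- *$F=\lceil N/b\rceil$ with $b$-bit messages;*
- *$F=N/\alpha^2$ under local $\alpha$-privacy, with one-bit messages.*

The guarantee reaches affine combinations of clients, the range considered by Guo et al. It also extends to infinite classes.

**Corollary 4.**

*(a) Suppose $|\lambda(c)|\le\Lambda$ and $\mathbb P_\lambda=\mathbb E_{c\sim\mathcal Q}[\lambda(c)\mathbb P_c]$ is a probability distribution. Whenever the output $\hat f$ of FedGAV solves (INV), a client with distribution $\mathbb P_\lambda$ has $e_\lambda(\hat f)\le\Lambda\varepsilon$.*

*(b) Let $n\ge2$. Let a class of any size contain an invariant $f^*$ and have an $r$-net of size $N$ in the metric $\sup_x\|f(x)-f'(x)\|_1$, where $r\le\delta\varepsilon\mu/(Cn_*)$. Run FedGAV on the net with a uniformly shifted grid and a number of clients of the order given in Theorem 3. With probability at least $1-2\delta$, we have $\mathcal I(\hat f)\le\varepsilon$ and $\mathcal R(\hat f)\le\mathcal R(f^*)+2\varepsilon$.*

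Part (a) says that the learned classifier stays nearly optimal for its representation on such a client. It does not say that the risk itself is unchanged.

### 4.2. Optimality Analysis

The following lower bounds are proved in Appendix D.

**Theorem 5.** *Suppose a protocol solves (INV) with probability at least $2/3$ on every instance satisfying Assumption A. It may return any randomized predictor. Then $n\ge2$, and*

1. *$m=\Omega(\mu^{-2}\log N)$;*
2. *$m=\Omega(\mu^{-2}N/\alpha^2)$ if it is locally $\alpha$-private;*
3. *$m=\Omega\big(\mu^{-2}N/(b\log^2N)\big)$ if it is a $b$-bit protocol.*

*If $n\le n_*$, and for item 3 also $\ln N\le1/\mu$, these bounds hold even when the risk requirement is dropped and the pooled distribution $\mathbb E_{c\sim\mathcal Q}\mathbb P_c$ is given to the server.*

Theorems 3 and 5 match up to constants for unrestricted protocols and for central privacy with constant $\alpha$. They match up to $O(\log N)$ under local privacy and $O(\log^3N)$ for $b$-bit messages. For binary labels, the optimal unrestricted rates are as follows.

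| Samples per client | Number of clients |
|---|---|
| $n=1$ | no finite number suffices |
| $2\le n\le\varepsilon^{-1}$ | $\Theta(\varepsilon^{-6}n^{-3}\log N)$ |
| $\varepsilon^{-1}\le n\le\varepsilon^{-3/2}$ | $\Theta(\varepsilon^{-5}n^{-2}\log N)$ |
| $n\ge\varepsilon^{-3/2}$ | $\Theta(\varepsilon^{-2}\log N)$ |

The answer to the question of Guo et al. therefore has two parts. Implicit methods lose nothing in rate: gradient votes do as well as raw data, and a trusted server can add client-level privacy at a constant-factor cost. Local privacy and short messages, however, cost a factor nearly linear in $N$. They do so even on instances where ordinary risk minimization needs no data at all.

## 5. Conclusion

We determined the worst-case number of clients needed to learn an invariant predictor from a finite class, and showed that one-bit gradient votes attain it. The results are statistical. FedGAV evaluates every candidate, the constants depend on the number of classes, and an exactly invariant model is assumed to exist. The powers of $\log N$ under local constraints remain open, as do those constraints when clients can be contacted repeatedly.

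## A. Related Work

**Out-of-distribution Generalization** Arjovsky et al. (2019), Rosenfeld et al. (2021) and Wald et al. (2021) count the environments needed for identification in linear or Gaussian models, with the environment distributions known. Li and Zhang (2024) obtain minimax rates in linear models. Gu et al. (2025) show that finding linear invariant sets is NP-hard. Dwork et al. (2025) characterize the number of random domains needed for low error on most domains, with enough data in each domain to evaluate every hypothesis. Our bounds need no structural model and cover every local sample size.

**Few Samples per Client** The closest setting is that of Aliakbarpour et al. (2024), who learn a shared representation from very small tasks but let each task have its own classifier. Garg et al. (2023) show that a second sample per source changes the complexity of testing the average distribution. Li and Yang (2026) estimate many separate recalibration maps from few labels each. Collina et al. (2026) prove that multicalibration over known groups takes $\tilde\Theta(\varepsilon^{-3})$ samples. Their lower bound, like ours, must stop the learner from coarsening its predictions. Here calibration is required on clients that are never observed.

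**Distribution Testing** Several of our tools come from this field. Solving $\mu_0=1$ for $n$ gives the closeness-testing rate of Chan et al. (2014). Hiding light elements among heavy ones, and splitting heavy cells, are established devices (Diakonikolas and Kane, 2016). Debiased within-cell statistics appear in Canonne et al. (2018) and Lee et al. (2023). Our information lemma follows the approach of Shamir (2014), Ullman (2018) and Acharya et al. (2020). The additional ingredients here are the exactly fair vote and two families of populations in which any solution, however it is represented, reveals the hidden instance.

## B. Proof of Theorem 2

**Lemma 6.** *Let $s_1,\dots,s_D$ be independent signs with means $\theta_1,\dots,\theta_D$. Then $\mathbb E\,\mathrm{Maj}$ is an odd function of $\theta$. If all $\theta_i\ge0$, it is at least $\frac18\min\{1,\sum_i\theta_i/\sqrt D\}$.*

*Proof.* Oddness follows by flipping all signs. The mean is nondecreasing in each $\theta_i$, so we may scale $\theta$ down until $\sum_i\theta_i\le\sqrt D$. At any point of the segment from $0$ to $\theta$, the sum $S$ of all signs but the $i$-th has $\mathbb ES^2\le2D$. Hence $|S|\le3\sqrt D$ with probability at least $7/9$. On this event no clipping occurs, so the $i$-th partial derivative is at least $\frac79\cdot\frac1{4\sqrt D}\ge\frac1{8\sqrt D}$. Integrate along the segment. □

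*Proof of Theorem 2.* Discarding samples in step 1 does not change $\mu$, and it ensures $g\lesssim1/\varepsilon$. Fix $c$ and $l$, and write

$$G_j=G_j^{c,l},\qquad p_j=\mathbb P_c(f(X)\in\Delta_j),\qquad r_j=G_j/p_j\in[-1,1],$$

ignoring cells with $p_j=0$. Given the cells of all samples, the signs $\xi_\tau$ are independent, with mean $r_j$ in cell $j$. If $f$ is invariant they are fair for almost every $c$, so $\mathbb ET=0$. We now prove the second implication.

**Conditional mean of the vote.** Put $w_j=\min\{r_j^2,1/g\}$. Given the cells, block votes are independent. By Lemma 6, a block in cell $j$ has mean at least $\frac1{64}\min\{1,g_jr_j^2\}\ge g_jw_j/64$. A cell with $n_j\ge2$ has at least $n_j/(4g_j)$ blocks. The means of all block votes therefore sum to at least $V/256$, where

$$V=\sum_jw_j(n_j-1)_+ .$$

Cell $j$ has at most $\max\{1,n_j/(2g)\}$ blocks. So there are at most $\min\{n,J+n/g\}\lesssim s^2$ blocks in total, where $s=\sqrt{\min\{n,K\}}$. Lemma 6 gives

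$$\mathbb E[T\mid c,l]\gtrsim\mathbb E\min\{s,V\}/s .$$

**Removing the truncation.** Deleting one sample lowers $V$ by at most $1$, and these decreases sum over samples to at most $2V$. The Efron–Stein inequality gives $\operatorname{Var}V\le2\,\mathbb EV$. Since $V^2\le\min\{s,V\}\,(V+V^2/s)$ and $s\ge1$, Cauchy–Schwarz yields

$$(\mathbb EV)^2\le\mathbb E\min\{s,V\}\cdot\mathbb EV\,(3+\mathbb EV/s).$$

Hence $\mathbb E\min\{s,V\}\ge\frac14\min\{s,\mathbb EV\}$, and

$$\mathbb E[T\mid c,l]\gtrsim\min\{1,\mathbb EV/s\}.\tag{2}$$

**Bounding $\mathbb EV$.** We have $\mathbb E(n_j-1)_+=h(p_j)$, where $h(p)=np-1+(1-p)^n$. This function is convex, with $h(0)=h'(0)=0$ and $h''\ge n^2/(2e)$ on $[0,1/n]$. Thus $h(p)\ge\min\{np,n^2p^2\}/(4e)$.

Let $\eta=\varepsilon/(8k)$. Call $j$ *significant* if $|r_j|\ge\eta$ and $|G_j|\ge\eta/J$. Let $G_{\rm sig}$ be the sum of $|G_j|$ over significant cells, so that $\|G\|_1-2\eta\le G_{\rm sig}\le1$. For significant $j$,

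$$np_jr_j^2\ge n\eta|G_j|,\qquad \frac{np_j}g\gtrsim n\varepsilon|G_j|,\qquad n^2p_j^2w_j\ge\frac{n^2G_j^2}g\ge\frac{n^2\eta|G_j|}{Jg}.$$

Since $Jg\lesssim n+K$, we obtain $\mathbb EV\gtrsim\varepsilon G_{\rm sig}\,n^2/(n+K)$. Moreover,

$$\frac{\varepsilon n^2}{(n+K)s}\ge\frac{\mu_0}{2\varepsilon}\ge\frac\mu{2\varepsilon}.$$

As $G_{\rm sig}\,\mu/\varepsilon\le1$, (2) gives $\mathbb E[T\mid c,l]\gtrsim G_{\rm sig}\,\mu/\varepsilon$.

If $\mathcal I(\bar f)>\varepsilon$, then (1) shows that $\|G\|_1$ averages more than $4\eta$ over $(c,l)$. So $G_{\rm sig}$ averages more than $2\eta$, and $\mathbb ET\gtrsim\mu$. □

## C. Generalization Analysis

*Proof of Theorem 3.* Each mean is estimated by an average of independent unbiased reports. The reports are bounded by $1$, or by $O(1/\alpha)$ after randomized response. Since $\mu\le\varepsilon$, Hoeffding's inequality and a union bound show that the stated number of clients gives, with probability at least $1-\delta/2$,

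$$|\hat T(f)-\mathbb ET(f)|\le\kappa\mu/8,\qquad|\hat R(f)-\mathcal R(f)|\le\varepsilon/8\qquad\text{for all }f\in\mathcal F.$$

On this event, Theorem 2 shows that the best invariant member has zero penalty. Its objective is therefore at most $\mathcal R^*+\varepsilon/8$. Any $f$ with $\mathcal I(\bar f)>\varepsilon$ has objective at least $2-\varepsilon/8$. Consequently, every $f$ within $\varepsilon/4$ of the minimum has $\mathcal I(\bar f)\le\varepsilon$ and $\mathcal R(f)\le\mathcal R^*+\varepsilon/2$. Rounding adds at most $\varepsilon/2$ to the risk.

For central privacy, replacing one client changes the objective by $O(1/(m\mu))$. The exponential mechanism (McSherry and Talwar, 2007) is then $\alpha$-private and, with probability at least $1-\delta/2$, comes within $O(\log(N/\delta)/(\alpha m\mu))$ of the minimum. For the stated $m$, this is at most $\mu/4\le\varepsilon/4$. □

*Proof of Corollary 4.* (a) We have $e_c(\hat f)=\sum_z\|\mathbb E_c[(Y-z)\mathbb 1\{\hat f(X)=z\}]\|_1$. Each expectation is linear in $\mathbb P_c$, so the triangle inequality proves the claim.

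(b) Theorem 2 holds for every shift of the grid. Let $f'$ be a net point within $r$ of $f^*$. For each $x$, the shift puts $f'(x)$ and $f^*(x)$ in different cells with probability $O(r/\varepsilon)$. The gradients of $f^*$ vanish, so those of $f'$ satisfy $\mathbb E\|G^{c,l}\|_1\lesssim r/\varepsilon$, averaging over $c$, $l$ and the shift.

Coupling each $\xi_\tau$ with a fair sign gives $|\mathbb E[T(f')\mid c,l]|\le\lceil n_*\rceil\|G^{c,l}\|_1$ for every shift. By Markov's inequality, $\mathbb ET(f')\le\kappa\mu/8$ with probability at least $1-\delta$ over the shift. Then $f'$ has zero penalty in the preceding proof, and $\mathcal R(f')\le\mathcal R(f^*)+r$. □

## D. Optimality Analysis

We first prove an information lemma and then apply it to two families of populations, which we call *worlds*. Throughout, $u_0$ is the center of $\Delta$, $v=(1,-1,0,\dots,0)$ and $\beta=1/(8k)$.

### D.1. Technical Lemma

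**Lemma 7.** *Consider $N\ge2$ worlds with the following properties.*

- *Each predictor is a solution in at most a fraction $\min\{1/2,C/N\}$ of the worlds.*
- *In world $i$, a client's observation $O$ has law $P_i=P_0+W_i\cdot B$ on a finite set. Here $P_0$ and $B$ are probability measures, and $P_0,P_i\ge B/3$.*
- *There is a function $\Xi$ of $O$, and a division of the worlds into at most two groups, such that under $B$ and given $\Xi$, the $W_i$ within a group are i.i.d. with mean zero.*

*Let $M_p=\max_i\mathbb E_B\big[(\mathbb E_B[|W_i|^p\mid\Xi])^{2/p}\big]$. A protocol that succeeds with probability at least $2/3$ in every world satisfies*

1. *$mM_2\gtrsim\log N$;*
2. *$m\alpha^2M_2\gtrsim N$ if it is locally $\alpha$-private;*
3. *$mbM_p\gtrsim N$ with $p=2+\ln N$ if it is a $b$-bit protocol.*

*Proof.* Draw the world uniformly. If the observations come from $P_0$ instead, the success probability is at most $\min\{1/2,C/N\}$.

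For item 1, $\mathrm{KL}(P_i\|P_0)\le\chi^2(P_i\|P_0)\le3M_2$. Data processing on the success indicator gives

$$3mM_2\ge\mathrm{kl}\big(\tfrac23\,\big\|\,\min\{\tfrac12,\tfrac CN\}\big)\gtrsim\log N .$$

Next, let a message $\Pi$ be produced from $O$ by an allowed channel $q$. Since $P_i\ge B/3$,

$$\mathrm{KL}(P_0q\|P_iq)\le\chi^2(P_0q\|P_iq)\le3\,\mathbb E_B\big(\mathbb E_B[W_i\mid\Pi]\big)^2 .$$

Let $\Gamma$ be the supremum over allowed channels of $\sum_i\mathbb E_B(\mathbb E_B[W_i\mid\Pi])^2$. Apply the chain rule to the transcript, noting that earlier messages are distributed under $P_0$ for every $i$. The divergence, averaged over $i$, is at most $3m\Gamma/N$. Pinsker's inequality gives $\frac23\le\frac12+\sqrt{3m\Gamma/(2N)}$, so $m\Gamma\gtrsim N$. It remains to bound each group's contribution to $\Gamma$.

**Local privacy.** For a message $\pi$, the function $\tilde q=q(\pi\mid O)/\mathbb E_Bq(\pi\mid O)$ satisfies $|\tilde q-1|\le e^\alpha-1$. Also $\mathbb E_B[W_i\mid\Pi=\pi]=\mathbb E_B[W_i(\tilde q-1)]$. The $W_i$ within a group are orthogonal, so Bessel's inequality gives $\Gamma\lesssim\alpha^2M_2$.

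**Limited communication.** By Jensen's inequality, we may also condition on $\Xi$. Fix $\Xi$, and let $s$ be the common conditional $L_p$ norm of the $W_i$. Write $W_i=W_i'+W_i''$, where $W_i'$ is the centered version of $W_i\mathbb 1\{|W_i|\le es\}$. Then

$$\mathbb E(W_i'')^2\le s^2e^{-(p-2)}=s^2/N,$$

so these parts contribute at most $s^2$ in total.

By independence and Hoeffding's lemma, $\mathbb Ee^{\langle\theta,W'\rangle}\le\exp(e^2s^2\|\theta\|_2^2/2)$ for all $\theta$. By Jensen's inequality, the left side is at least $\Pr(\pi)\exp\langle\theta,\mathbb E[W'\mid\pi]\rangle$. Optimizing over $\theta$ gives

$$\|\mathbb E[W'\mid\pi]\|_2^2\le2e^2s^2\ln(1/\Pr(\pi)).$$

The entropy of $\Pi$ is at most $b\ln2$. Averaging over $\pi$ and then $\Xi$ gives $\Gamma\lesssim bM_p$. □

### D.2. The Cost of Invariance

**Construction.** Set $\gamma=24\varepsilon\le\beta$. Let $U\subset\Delta$ be a set of $K'\asymp K$ *levels*, lying within $\ell_1$-distance $\beta$ of $u_0$ and pairwise at least $2\gamma$ apart. An input is

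$$x=(u,t,a)\in U\times\{-1,0,1\}\times\{\pm1\}^N .$$

For $i\in[N]$, define

$$\chi_i(x)=t+a_i\mathbb 1\{t=0\},\qquad\phi_i(x)=t-a_i\mathbb 1\{t=0\},\qquad f_i(x)=u+\beta\chi_i(x)v .$$

In the *base law* at level $u$, the variable $t$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The vector $a$ is uniform and independent of $t$, and $\mathbb E[Y\mid x]=u+2\beta tv$. In world $i$, a client has one of three types, each with probability $1/3$.

- An **anchor** client draws $u\in U$ and $\sigma\in\{\pm1\}$ uniformly. All its samples have this level, $t=\sigma$, a fresh uniform $a$, and $\mathbb E[Y\mid x]=u+\beta\sigma v$.
- A **plain** client fills $2n$ *slots* with independent uniform levels. Each sample is *light* with probability $1/2$ and then gets a fresh uniform level. Otherwise it takes the level of a uniformly chosen slot. Given its level, it follows the base law.
- A **signed** client is a plain client that also draws $s\in\{\pm1\}^U$ uniformly. On light samples, it adds $\gamma s_u\phi_i(x)v$ to the label mean.

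All label probabilities are at least $1/(2k)$. Under the base law, $\mathbb E[2t\mid\chi_i]=\chi_i$ and $\mathbb E[\phi_i\mid\chi_i]=0$. Hence $f_i$ is invariant in world $i$. Since $s$ is symmetric, the pooled distribution is the same in all worlds.

The anchors stop a predictor from averaging the perturbation away by merging levels. The slots hide the informative collisions among uninformative ones.

**Lemma 8.** *A randomized predictor $f$ satisfies $\mathcal I(f)\le\varepsilon$ in at most one world.*

*Proof.* Write $Z=f(X)$. The open $\ell_1$-balls $O_{u,\sigma}$ of radius $\gamma$ around the points $u+\beta\sigma v$ are disjoint. Put

$$h_u=\mathbb 1_{O_{u,+}}-\mathbb 1_{O_{u,-}},\qquad H(x)=\mathbb E[h_u(Z)\mid X=x]\quad\text{for }x=(u,t,a).$$

Under a uniform level and the base law, let $\bar H=\mathbb E[tH\mid t\ne0]$ and $H_i=\mathbb E[a_iH\mid t=0]$.

For an anchor client, $Y$ is independent of $Z$. Therefore

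$$e_c(f)=\mathbb E_c\|Z-u-\beta\sigma v\|_1\ge\gamma\,\mathbb P_c(Z\notin O_{u,\sigma})\ge\tfrac\gamma2\big(1-\sigma\,\mathbb E_ch_u(Z)\big).$$

The average over anchors is at least $\frac\gamma2(1-\bar H)$.

For a signed client, the test function $h=v\sum_us_uh_u$ has entries in $[-1,1]$. So $e_c(f)\ge\mathbb E_c\langle h(Z),Y-Z\rangle$. Average the right side over $s$. The unperturbed part is linear in $s$ and vanishes. Light samples have probability $1/2$ and $\langle v,v\rangle=2$, so the perturbation contributes

$$\gamma\,\mathbb E[\phi_iH]=\tfrac\gamma2(\bar H-H_i).$$

Adding the two types gives $\mathcal I(f)\ge\frac\gamma6(1-H_i)=4\varepsilon(1-H_i)$ in world $i$. Thus $\mathcal I(f)\le\varepsilon$ forces $H_i\ge3/4$. Bessel's inequality gives $\sum_iH_i^2\le1$, so this holds for at most one $i$. □

**The likelihood ratio.** Let $O=(u_\tau,t_\tau,a_\tau,Y_\tau)_{\tau\le n}$ be a client's dataset, and let $\mathbf u=(u_\tau)_\tau$. Let $A$ and $B$ be the laws of $O$ for a random anchor client and a random plain client.

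Let $\psi_\tau$ be $\langle v,Y_\tau\rangle$ divided by the base probability of $Y_\tau$ given $(u_\tau,t_\tau)$. Under $B$ and given the inputs, the $\psi_\tau$ are independent, centered and bounded by $2k$. Perturbing sample $\tau$ multiplies its likelihood by $1+\gamma s_{u_\tau}\phi_i(x_\tau)\psi_\tau$.

Call $S\subseteq[n]$ *even* if every level occurs an even number of times in $(u_\tau)_{\tau\in S}$. Set

$$\rho_S=\mathbb 1\{S\text{ is even}\}\cdot\Pr\nolimits_B(\text{all samples in }S\text{ are light}\mid\mathbf u).$$

For a plain client, the set of light samples is independent of the rest of $O$ given $\mathbf u$. Expanding the product over light samples and averaging over $s$ shows that a signed client's dataset has density

$$L_i=\sum_{S\subseteq[n]}\gamma^{|S|}\rho_S\prod_{\tau\in S}\phi_i(x_\tau)\psi_\tau\tag{3}$$

with respect to $B$.

Let $\Xi=(u_\tau,t_\tau,Y_\tau)_\tau$. Given $\Xi$, each $L_i$ is the same function of its own column $(a_{\tau,i})_\tau$, and these columns are independent and uniform. In particular, $L_0=\mathbb E_B[L_i\mid\Xi]$ does not depend on $i$. Together with Lemma 8, this verifies the hypotheses of Lemma 7 for

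$$P_0=\tfrac13(A+B+L_0B),\qquad W_i=\tfrac13(L_i-L_0).$$

**Lemma 9.** *For every $p\ge2$, $M_p\le\exp(Cp^2\mu_0^2)-1$. If $n=1$, then $M_p=0$.*

*Proof.* If $n=1$, no nonempty set is even, so $W_i=0$. In general, let $\rho=\min\{1,4n/K'\}$. We first show that

$$\rho_S\le\rho^r\qquad\text{when }|S|=2r.\tag{4}$$

Fix $\mathbf u$ for which $S$ is even, and split $S$ into $r$ pairs of samples with equal levels. A *configuration* declares each sample light or assigns it to a slot. It is compatible with $\mathbf u$ if samples sharing a slot have equal levels. In that case, its joint probability with $\mathbf u$ is

$$2^{-n}\,(2n)^{-\#\text{non-light samples}}\,(K')^{-\#\text{light samples}-\#\text{occupied slots}} .$$

Take a compatible configuration in which all of $S$ is light. At least $n+2r$ slots are empty, so there are at least $n^r$ ways to move the $r$ pairs into distinct empty slots. Each way multiplies the joint probability by $(K'/(4n^2))^r$. All resulting configurations are distinct, because making $S$ light again recovers the original. Hence

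$$\Pr(\mathbf u)\ge\big(K'/(4n)\big)^r\Pr(\mathbf u,\ S\text{ light}),$$

which proves (4).

A union bound over the pairings of $S$ gives $\mathbb E_B\rho_S\le(2r-1)!!\,(K')^{-r}$. With (4),

$$\mathbb E_B\rho_S^2\le(2r-1)!!\,(\rho/K')^r.\tag{5}$$

We now use Bonami's inequality (O'Donnell, 2014, Chapter 9): a function $F$ on the uniform cube satisfies $\|F\|_p^2\le\sum_{S'}(p-1)^{|S'|}\hat F(S')^2$ for $p\ge2$. Apply it to $L_i-L_0$ given $\Xi$. The Fourier coefficient at $S'\neq\emptyset$ collects the terms of (3) with $S\cap\{\tau:t_\tau=0\}=S'$. When we average its square over the labels, the cross terms vanish, since the products $\prod_{\tau\in S}\psi_\tau$ are orthogonal. Therefore

$$M_p\le\sum_{S\ne\emptyset}(4k^2p\gamma^2)^{|S|}\,\mathbb E_B\rho_S^2\le\sum_{r\ge1}\frac1{r!}\Big(\frac{8k^4p^2\gamma^4n^2\rho}{K'}\Big)^r .$$

The last step uses (5) and $\binom n{2r}(2r-1)!!\le n^{2r}/(2^rr!)$. Finally, $\gamma^4n^2\rho/K'\asymp\mu_0^2$. □

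### D.3. The Cost of Accuracy

In the second family every candidate is invariant, and the difficulty is to find the best one. The construction must stop the learner from gaining accuracy by combining candidates.

**Construction.** Let $d=\lfloor N/2\rfloor$ and reset $\gamma=8(1+k/\beta)\varepsilon/\beta^2\le1/2$. The inputs are a point $\circ$ and the pairs $(\theta,a)$ with $\theta\in\{\pm1\}^d\cup\{\star\}$ and $a\in\{\pm1\}$.

Under $\mathbb P_\theta$, the input is $(\theta,a)$ with $a$ uniform, and the label mean is $u_0+\beta av$. Under $\mathbb P_\circ$, the input is $\circ$ and the label mean is $u_0$. For $i\in[d]$ and $\sigma\in\{\pm1\}$, let $f_{i,\sigma}(\theta,a)=u_0+\beta av$ if $\theta=\star$ or $\theta_i=\sigma$. Let $f_{i,\sigma}=u_0$ on all other inputs.

Let $\bar{\mathbb P}$ be the average of $\mathbb P_\theta$ over the cube, and let $\tilde{\mathbb P}=\frac12(\mathbb P_\star+\mathbb P_\circ)$. The pair $(f_{i,\sigma}(X),Y)$ has the same law under both. Its risk $R_0$ is the Bayes risk of $\tilde{\mathbb P}$.

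For $y\in[k]$, put $\nu_y(x)=\bar{\mathbb P}(x,y)-\tilde{\mathbb P}(x,y)$. Define $2k$ anchor clients by

$$\mathbb P_{y,\pm}(x,y')=\tfrac12(\bar{\mathbb P}+\tilde{\mathbb P})(x,y')\pm\beta\,\nu_y(x)\,v_{y'} .$$

These are probability distributions, because the unperturbed label probabilities are at least $1/(2k)$. Each $\nu_y$ sums to zero on every level set of every candidate. So every candidate has zero disagreement on the anchors, as it does on each $\mathbb P_\theta$.

In world $(i,\sigma)$, a client is a uniform anchor with probability $1/2$. Otherwise it is $\mathbb P_\theta$, where $\theta$ has density $1+\gamma\sigma\theta_i$ relative to the uniform law on the cube.

**Lemma 10.** *A randomized predictor $f$ solves (INV) in at most half of these $2d$ worlds, and in at most $16/\beta^4$ of them.*

*Proof.* The quantity $e_c(f)$ is the variation norm of the vector measure $\mathbb E_c[(Y-Z)\mathbb 1\{Z\in\cdot\}]$, where $Z=f(X)$. For the anchors $(y,+)$ and $(y,-)$, these measures differ by $2\beta(\nu_yf)v$, where $\nu_yf$ is the image of $\nu_y$ under $f$. Each anchor has probability $1/(4k)$, so

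$$\mathcal I(f)\ge\frac\beta k\sum_y\|\nu_yf\|\ge\frac\beta k\,\big|\mathcal R_{\bar{\mathbb P}}(f)-\mathcal R_{\tilde{\mathbb P}}(f)\big| .$$

Also $\mathcal R_{\tilde{\mathbb P}}(f)\ge R_0$. Let $R_i(f)=\mathbb E[\theta_i\mathcal R_{\mathbb P_\theta}(f)]$ for uniform $\theta$. In world $(i,\sigma)$,

$$\mathcal R(f)=\tfrac34\mathcal R_{\bar{\mathbb P}}(f)+\tfrac14\mathcal R_{\tilde{\mathbb P}}(f)+\tfrac\gamma2\sigma R_i(f)\ge R_0-\tfrac k\beta\,\mathcal I(f)+\tfrac\gamma2\sigma R_i(f).$$

The candidate $f_{i,\sigma}$ has risk $R_0-\sigma\theta_i\beta^2/2$ on $\mathbb P_\theta$. Hence $\mathcal R^*\le R_0-\gamma\beta^2/4$. By the choice of $\gamma$, (INV) forces $\sigma R_i(f)\le-\beta^2/4$. This cannot hold for both values of $\sigma$. Bessel's inequality gives $\sum_{i=1}^dR_i(f)^2\le1$, so it holds for at most $16/\beta^4$ indices $i$. □

To apply Lemma 7, let $\Xi$ record whether the client is an anchor, and which one. Let $O=(\Xi,\theta)$, with a dummy uniform $\theta$ for anchors. A client's samples can be simulated from $O$ without knowing the world, and this preserves both local privacy and message length. Take $P_0=B$ to be the law of $O$ when $\gamma=0$. Then

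$$W_{i,\sigma}=\gamma\sigma\theta_i\,\mathbb 1\{\text{not an anchor}\}.$$

Grouping the worlds by $\sigma$ verifies the hypotheses, with $M_p\le\gamma^2\lesssim\varepsilon^2$ for all $p$ and all $n$.

### D.4. Proof of Theorem 5

If $n=1$, the family of Appendix D.2 has $M_2=0$, so Lemma 7 rules out every $m$.

For every $n$, the family of Appendix D.3 and Lemma 7 give the three lower bounds

$$\Omega(\varepsilon^{-2}\log N),\qquad\Omega(\varepsilon^{-2}N/\alpha^2),\qquad\Omega(\varepsilon^{-2}N/b).$$

They prove the theorem when $n>n_*$, since then $\mu=\varepsilon$. They also prove item 3 when $\ln N>1/\mu$.

Now let $n\le n_*$, so that $\mu=\mu_0\le1$, and use the family of Appendix D.2. Lemma 9 gives $M_2\lesssim\mu^2$. If $\ln N\le1/\mu$, it also gives $M_{2+\ln N}\lesssim\mu^2\log^2N$. Lemma 7 then yields the remaining cases of items 1–3. This family has a single pooled distribution, and Lemma 8 does not use the risk requirement. This proves the last assertion. □
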